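# Sharp Eigenvalue Conditions for Testing Equality of Mean Functions from Multi-population Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent test for equality of $k$ mean functions studentises a growing number $p$ of basis scores. Its theory assumes an independent component model and $p^2\lambda_p^{-4}=o(n)$, where $\lambda_p$ is the smallest eigenvalue of the score covariance matrices. We drop the model and find how far the growth condition can be relaxed when the norms of the curves have $q>2$ finite moments. For $q=8$, normal critical values are valid if $p^{1/6}\lambda_p^{-4/3}=O(n)$, the bootstrap has correct size if $p^{1/9}\lambda_p^{-4/3}=O(n)$, and a cross-fitted test is valid if $\lambda_p^{-4/3}=O(n)$. Each condition is necessary in the worst case over populations with a given covariance operator, provided that the operator is diagonal in the basis and has a doubling spectrum. The last is necessary for every scale-invariant test of the scores that detects large shifts. Between the last two thresholds we construct fixed null populations for which the bootstrap p-value tends to $1/2$ along a subsequence.

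*Keywords:* Bootstrap failure; Growing dimension; $k$-sample problems; Multivariate skewness.

## 1 Introduction

### 1.1 Statement of the problem

A common way to compare the mean curves of several populations is to keep $p$ basis coefficients of each curve and apply a multivariate test. Letting $p$ grow recovers the whole curve. The covariance operators have finite trace, however, so the matrices to be inverted become nearly singular.

Xu, Wood & Yang (2025) study this procedure with unequal covariances. They prove central limit theorems for the statistic and its bootstrap version, assuming that the norms of the curves have eight moments, that the whitened scores have independent entries, and that $p^2\lambda_p^{-4}=o(n)$. They argue that some eigenvalue condition is needed, and they expect the bootstrap to outperform the normal approximation. This raises three questions.

**(i)** What is the weakest condition on $(n,p,\lambda_p)$ that guarantees the normal approximation?

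**(ii)** How much further does the bootstrap work?

**(iii)** Where does every studentised test fail?

### 1.2 Three growth conditions

Our distributional assumption on the curves $X_{ji}$ is that, for some finite $q>2$,
$$
\mathbb E\|X_{j1}\|_{L^2}^q<\infty,\qquad j=1,\dots,k. \tag{1}
$$
Put
$$
\rho_n=n^{-1}\lambda_p^{-q/(q-2)},\qquad \theta=\frac{\max(q-6,0)}{q-2}.
$$
The three questions are answered, in the sense of Corollary 1 below, by
$$
\text{(N)}\ \ p^{\theta/2}\rho_n=O(1),\qquad \text{(B)}\ \ p^{\theta/3}\rho_n=O(1),\qquad \text{(S)}\ \ \rho_n=O(1).
$$
These conditions coincide for $q\le6$ and are distinct for $q>6$.

### 1.3 Literature Review

The statistic goes back to James (1954). In growing dimension, Portnoy (1988) obtained the condition $p^{3/2}/n\to0$ for likelihood ratios in exponential families. Hjort, McKeague & Van Keilegom (2009) treated empirical likelihood and the associated quadratic forms, typically under $p^3/n\to0$ with stable eigenvalues.

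For matrices with independent entries, Pan & Zhou (2011) proved a central limit theorem for Hotelling's statistic with $p$ proportional to $n$. Li, Pan & Zhou (2026) show that skewed heavy-tailed entries can bias the statistic in that regime. Independence is restrictive for curves, since it excludes fine-scale activity that appears jointly in many scores of a few subjects.

For quadratic forms that are *not* studentised, normal limits under weak conditions are given by Peng & Schick (2018), and bootstrap approximations by Pouzo (2015) and Fang & Koike (2020). The powers of $p$ in (N) and (B) come from the studentisation. El Karoui & Purdom (2018) show that the bootstrap fails in regression when $p$ is proportional to $n$. The failure found here occurs with $p=o(n)$, while the whitened sample covariances are still consistent in operator norm.

### 1.4 Our contributions

The positive results allow any basis and unequal covariances. The lower bounds use fixed populations, hold along subsequences, and concern covariance operators that are diagonal in the basis with a doubling spectrum.

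**(C1) Normal calibration.** Under (1), condition (N) gives the usual size and local power. It cannot be weakened, even for independent scores.

**(C2) The exact range of the bootstrap.** Under (1), condition (B) gives correct size and cannot be weakened. If (S) holds and (B) fails, the bootstrap p-value can converge to $1/2$. The usual power formula for the bootstrap test requires the stronger condition (N).

**(C3) A barrier for studentised tests.** If (S) fails, every scale-invariant test of the scores that detects large shifts can have size tending to one. Under (1) and (S), a cross-fitted test has the usual size and local power.

### 1.5 Structure of the article

Section 2 states the theorems, and Section 3 gives their practical consequences. Section 4 derives the theorems from four lemmas, and Section 5 discusses their scope. The lemmas are proved in the Supplementary Materials at the end.

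## 2 Limits of hypothesis tests for k samples

### 2.1 Preliminaries

Fix $k\ge2$, a level $\alpha\in(0,1/2)$ and an orthonormal basis $\{b_l\}$ of $L^2[0,1]$. We observe $k$ independent random samples $X_{j1},\dots,X_{jn_j}$, with $n=\sum_j n_j$ and $n_j/n\to c_j>0$. The laws of the centred curves are fixed, while the means may depend on $n$. The hypothesis $H_0$ says that the mean functions are equal. Throughout, $p=p_n\to\infty$, $p\le\min_j n_j/2$ and $d=p(k-1)$.

Number the observations $i=1,\dots,n$, and write $i\in\mathcal G_j$ for membership of group $j$. Let $y_i\in\mathbb R^p$ contain the first $p$ scores. In group $j$ these have mean $\mu_j$, nonsingular covariance $\Sigma_j$, sample mean $\bar y_j$ and sample covariance $\hat\Sigma_j$ with divisor $n_j$. Let $\lambda_p=\min_j\lambda_{\min}(\Sigma_j)$.

The statistic $T_{\rm FLRT}$ and the noncentrality $v^\top Qv$ of Xu, Wood & Yang (2025) are
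$$
T=\min_\mu\sum_j n_j(\bar y_j-\mu)^\top\hat\Sigma_j^{-1}(\bar y_j-\mu),\qquad 
\nu=\min_\mu\sum_j n_j(\mu_j-\mu)^\top\Sigma_j^{-1}(\mu_j-\mu).
$$
A statistic is set to $+\infty$ if it requires the inverse of a singular matrix.

Let $A=(A_1,\dots,A_k)$ be any $d\times kp$ matrix whose kernel consists of the vectors with $k$ equal blocks. Constrained least squares gives
$$
T=g^\top V^{-1}g,\qquad g=\sum_jA_j\bar y_j,\qquad V=\sum_j A_j\hat\Sigma_jA_j^\top/n_j. \tag{2}
$$

Let $\zeta_\alpha=\Phi^{-1}(1-\alpha)$. A test has *oracle power* if its rejection probability tends to $\Phi(\ell-\zeta_\alpha)$ whenever $\nu/\sqrt{2d}\to\ell\in[0,\infty]$. This includes asymptotic size $\alpha$.

Call an operator $K$ *diagonal* if $K=\sum_l\lambda_l\,b_l\otimes b_l$ with $\lambda_l$ positive, nonincreasing and summable. Call it *doubling* if also $\sup_l\lambda_l/\lambda_{2l}<\infty$. Let $\mathcal P_q(K)$ be the set of $k$-tuples of populations that have mean zero and covariance $K$ and satisfy (1). All its members satisfy $H_0$, and the two meanings of $\lambda_p$ agree on it.

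We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|$ for the operator norm and $\|\cdot\|_a$ for the Schatten norm.

### 2.2 Normal calibration

The normal test rejects when $T>d+\zeta_\alpha\sqrt{2d}$.

**Theorem 1.**

*(a) Under (1) and (N),*
$$T=d+\sqrt{2d}\,Z_n+\nu+o_p(\sqrt p+\nu),\qquad Z_n\xrightarrow{d}N(0,1).$$
*In particular, the normal test has oracle power.*

*(b) Let $K$ be diagonal and doubling, and suppose that (N) fails. For some member of $\mathcal P_q(K)$ with independent scores, the rejection probability of the normal test tends to one along a subsequence.*

**Remark 1.** For $q=8$, the populations in (b) satisfy both the moment condition and the score model of Xu, Wood & Yang (2025). So $p^{1/6}\lambda_p^{-4/3}=O(n)$ is the sharp replacement for their growth condition in the size and power statement of their Corollary 1. Part (a) gives a centred normal limit when $\nu=O(\sqrt p)$. For larger $\nu$ it gives only the stated relative error, which suffices for the power.

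### 2.3 Bootstrap

Let $T^*$ be the statistic computed from groupwise resamples, drawn with replacement from the recentred scores $y_i-\bar y_j$. The bootstrap test rejects when the p-value $\hat P=\mathbb P^*(T^*\ge T)$ is below $\alpha$. This is Algorithm 1 of Xu, Wood & Yang (2025) without Monte Carlo error.

**Theorem 2.**

*(a) Assume (1). Under (B) and $H_0$, $\hat P$ converges in distribution to the uniform law on $(0,1)$. Under (N), the bootstrap test has oracle power.*

*Now let $K$ be diagonal and doubling, and assume (S).*

*(b) If (B) fails, then for some member of $\mathcal P_q(K)$, $\hat P\to1/2$ in probability along a subsequence.*

*(c) If (N) fails, then some member of $\mathcal P_q(K)$ can be given means with $\nu/\sqrt p\to\infty$ so that the power of the bootstrap test tends to zero along a subsequence.*

**Remark 2.** The cause of (b) is a term $\kappa^\top V^{-1}\kappa$ in the expansion of $T$, where $\kappa$ is a skewness vector. The bootstrap distribution is centred at the realised value of this term, and then adds a fresh copy of its sampling fluctuation. Beyond (B) that fluctuation can exceed $\sqrt p$, which places $T$ at the bootstrap median.

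### 2.4 Scale-free tests

Call a sequence of tests based on $y_1,\dots,y_n$ *scale-free* if it has the following two properties for all large $n$.

1. The decision is unchanged when the $p$th score of every curve is multiplied by the same positive number.
2. For Lebesgue-almost every data set, the rejection probability tends to one as a constant tending to $+\infty$ is added to the $p$th score of every curve in group 1.

The normal test is scale-free, and so is the bootstrap test. Indeed, the shift sends $T$ to infinity and leaves $T^*$ unchanged. For data in general position, $T^*=\infty$ only if some resample has at most $p\le n_j/2$ distinct points. This has vanishing probability, because the proportion of distinct points tends to $1-e^{-1}$.

To define a third test, discard at most two observations from each group so that $3$ divides $n_j$. Split each group into three equal parts, indexed by $a$ modulo 3. Define $g_a$ and $V_a$ by (2), with $\bar y_j$ and $\hat\Sigma_j$ replaced by the mean and the unbiased covariance estimator of part $a$. Put
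$$
T_{\rm CF}=\sum_{a=1}^3\operatorname{tr}(V_a^{-1}M_a),\qquad M_a=\tfrac19\,g_{a+1}(g_{a+1}+2g_{a+2})^\top-\tfrac13V_{a+1}.
$$
The cross-fitted test rejects when $T_{\rm CF}>\zeta_\alpha\sqrt{2d}$. It combines sample splitting with the trace correction of Bai & Saranadasa (1996), and does not depend on the choice of $A$.

**Theorem 3.**

*(a) Under (1) and (S), the cross-fitted test is scale-free and has oracle power.*

*(b) Let $K$ be diagonal, and suppose that (S) fails. For every scale-free test there is a member of $\mathcal P_q(K)$, with independent scores, under which the rejection probability tends to one along a subsequence.*

The three theorems combine as follows.

**Corollary 1.** *Let $K$ be diagonal and doubling. Asymptotic size $\alpha$ at every member of $\mathcal P_q(K)$ is achieved by the normal test if and only if (N) holds, by the bootstrap test if and only if (B) holds, and by some scale-free test if and only if (S) holds.*

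## 3 Practical consequences

Take $q=8$ and $\lambda_p\asymp p^{-b}$ with $b>1$. The permitted numbers of scores are as follows.

| | Xu, Wood & Yang | Normal test | Bootstrap test | Best scale-free test |
|---|---|---|---|---|
| General $b$ | $o(n^{1/(4b+2)})$ | $O(n^{6/(8b+1)})$ | $O(n^{9/(12b+1)})$ | $O(n^{3/(4b)})$ |
| $b=2$ | $o(n^{1/10})$ | $O(n^{6/17})$ | $O(n^{9/25})$ | $O(n^{3/8})$ |

The bias of $T$ can also be estimated directly. For $i\in\mathcal G_j$ let $\hat x_i=V^{-1/2}A_j(y_i-\bar y_j)/n_j$, and define
$$
\hat\kappa=\sum_i|\hat x_i|^2\hat x_i,\qquad \hat\tau=\sum_i\hat x_i^{\otimes3},\qquad 
\hat\gamma=\sum_j\frac1{n_j}\Big(\sum_{i\in\mathcal G_j}|\hat x_i|^2\Big)^2,
$$
and $\hat\beta=|\hat\kappa|^2+|\hat\tau|^2+\hat\gamma$. The first two terms are $k$-sample versions of the skewness measures of Móri, Rohatgi & Székely (1993) and Mardia (1970). Both appear in fixed-dimensional expansions of Hotelling's statistic (Fujikoshi 1997).

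**Corollary 2.** *Assume (1) with $q\le8$, (S) and $H_0$. Then $(T-d-\hat\beta)/\sqrt{2d}\xrightarrow{d}N(0,1)$.*

With eight moments, subtracting $\hat\beta$ therefore controls the size over a strictly larger range than resampling does.

## 4 Proofs of Theorems

Normalise $A$ so that $\sum_jA_j\Sigma_jA_j^\top/n_j=I$. For $i\in\mathcal G_j$ put
$$
z_i=\Sigma_j^{-1/2}(y_i-\mu_j),\qquad R_j=A_j\Sigma_j^{1/2}/\sqrt{n_j},\qquad x_i=R_jz_i/\sqrt{n_j}.
$$
Let $h_i=|x_i|^2$, $C_i=\mathbb Ex_ix_i^\top$ and $Y_i=x_ix_i^\top-C_i$. Then
$$\sum_iC_i=I,\qquad \|C_i\|\le1/n_j,\qquad h_i\le|z_i|^2/n_j.$$
For $\mathcal I\subset\{1,\dots,n\}$ write $u_{\mathcal I}=\sum_{i\in\mathcal I}x_i$ and $\Delta_{\mathcal I}=\sum_{i\in\mathcal I}Y_i$, omitting the subscript for the full set. With $\delta=\sum_jA_j\mu_j$ we have $|\delta|^2=\nu$ and
$$
T=(u+\delta)^\top V^{-1}(u+\delta),\qquad V=I+\Delta-G,\qquad G=\sum_ju_{\mathcal G_j}u_{\mathcal G_j}^\top/n_j.
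$$
Note that $\operatorname{tr}G=O_p(p/n)$. Define
$$
\kappa=\sum_i\mathbb Eh_ix_i,\qquad \tau=\sum_i\mathbb Ex_i^{\otimes3},\qquad 
\gamma=\sum_j\frac1{n_j}\Big(\sum_{i\in\mathcal G_j}\mathbb Eh_i\Big)^2,
$$
and the Lyapunov ratios
$$
L_a=\sum_j\sum_{i\in\mathcal G_j}\mathbb E\big(|z_i|^2/n_j\big)^a.
$$
The letters $c$ and $C$ denote positive constants that do not depend on $n$.

### 4.1 Main Lemmas

In the lemmas the populations may change with $n$.

**Lemma 1.** *Suppose that $L_a\to0$ for some $a>1$. Replace $y_i$ by $\mu_j$ whenever $|z_i|^2>n_j$, and mark the quantities of the new populations by $\circ$. The data are unchanged with probability tending to one. For large $n$, $|z_i^\circ|^2\le2n_j$, and $L_b^\circ\le CL_{b'}$ for fixed $1\le b'\le b$. Moreover $\sqrt{\nu^\circ}=(1+o(1))\sqrt\nu+o(1)$. If $a\ge3/2$, then $|\tau^\circ|=(1+o(1))|\tau|+o(1)$.*

The other lemmas assume that, for a fixed $r\ge3$ and a sequence $s\to0$,
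$$
|z_i|^2\le2n_j\quad(i\in\mathcal G_j),\qquad L_r\le Cs^{r-1}. \tag{3}
$$
Since $L_1=kp$, the inequalities of Hölder and Jensen give
$$
L_2\le Cp^{\frac{r-2}{r-1}}s,\qquad L_3\le Cp^{\frac{r-3}{r-1}}s^2,\qquad p^a/n^{a-1}\le CL_a\quad(a\ge1). \tag{4}
$$
In particular $L_2\le Cps$, $p/n\le Cs$ and $\gamma\le CL_2$. Put $\varepsilon_n=\sqrt{L_2L_3}$. As $L_3\le 2L_2$, we have $L_3\le C\varepsilon_n$ and $\varepsilon_n\le CL_2$.

**Lemma 2.** *Under (3), $|\kappa|^2\le L_2$ and $|\tau|^2\le L_2$. For nonrandom $\mathcal I$, the norms $\|\Delta_{\mathcal I}\|$, $\|V-I\|$ and $\|\Sigma_j^{-1/2}\hat\Sigma_j\Sigma_j^{-1/2}-I\|$ are $O_p(\sqrt s)$. Also*
$$Z_n:=(|u|^2-d)/\sqrt{2d}\xrightarrow{d}N(0,1).$$

**Lemma 3.** *Under (3),*
$$
T=|u|^2+(\delta-\kappa)^\top V^{-1}(\delta-\kappa)+|\tau|^2+\gamma+O_p\big(\varepsilon_n+\sqrt{ps}+|\delta|(1+\sqrt{L_3})\big).
$$

In the next lemma the $x_i^*$ are drawn groupwise from the $\hat x_i$, and $u^*,V^*$ are built from them as $u,V$ are built from the $x_i$. Stochastic orders refer to the joint law of the data and the resample.

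**Lemma 4.** *Under (3), $\hat\kappa=V^{-1/2}\kappa+O_p(\sqrt{L_3})$ and*
$$
\hat\beta=\kappa^\top V^{-1}\kappa+|\tau|^2+\gamma+O_p(\varepsilon_n),
$$
$$
T^*=|u^*|^2+\hat\beta+\hat\kappa^\top(V^{*-1}-I)\hat\kappa+O_p(\varepsilon_n+\sqrt{ps}). \tag{5}
$$
*Moreover $\|V^*-I\|=O_p(\sqrt s)$, and the conditional law of $(|u^*|^2-d)/\sqrt{2d}$ converges in probability to $N(0,1)$.*

When $\delta=o(1)$, Lemmas 3 and 4 give
$$
T=|u|^2+\hat\beta+O_p(\varepsilon_n)+o_p(\sqrt p). \tag{6}
$$

### 4.2 Sufficiency

Assume (1) and (S). The smallest eigenvalue of a covariance matrix is at most each diagonal entry, so
$$p\lambda_p\le2\sum_{l>p/2}\operatorname{Var}\langle X_{11},b_l\rangle\to0.$$
The variable $\lambda_p|z_i|^2$ has mean $p\lambda_p$ and is bounded by the squared norm of the centred curve. By dominated convergence its moment of order $q/2$ tends to zero. Hence
$$L_{q/2}=o(\rho_n^{q/2-1}).$$

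Apply Lemma 1 and drop the mark $\circ$. This changes $\nu$ by $o(1+\nu)$, so $\delta=o(1)$ under $H_0$. Condition (3) now holds with $r=\max(3,q/2)$ and some $s\to0$, and we may take $s=o(\rho_n)$ if $q\ge6$. Thus (N) implies $p^{\theta/2}s\to0$, and (B) implies $p^{\theta/3}s\to0$. Since $\theta=(r-3)/(r-1)$, the bounds (4) give
$$
L_2\le Cp^{(1+\theta)/2}s,\qquad \varepsilon_n\le Cp^{(1+3\theta)/4}s^{3/2}. \tag{7}
$$

*Proof of Theorem 1(a).* Under (N), $L_2=o(\sqrt p)$. Lemmas 2 and 3 then give $T=|u|^2+\nu+o_p(\sqrt p+\nu)$. ∎

*Proof of Theorem 2(a).* Under (N), Lemma 4 gives $T^*=|u^*|^2+o_p(\sqrt p)$. Oracle power then follows from Theorem 1(a).

Now assume (B) and $H_0$. The third term in (5) is $O_p(L_2\sqrt s)$. By (7) and $\theta<1$,
$$
L_2\sqrt s+\varepsilon_n\le C\sqrt p\,(p^{\theta/3}s)^{3/2}=o(\sqrt p).
$$
Subtracting (6) from (5) gives $T^*-T=|u^*|^2-|u|^2+o_p(\sqrt p)$. Therefore $\hat P=1-\Phi(Z_n)+o_p(1)$. ∎

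*Proof of Corollary 2.* For $q\le8$ we have $\theta\le1/3$, so $\varepsilon_n=o(\sqrt p)$ by (7). Apply (6). ∎

*Proof of Theorem 3(a).* The statistic is invariant under nonsingular linear maps of the scores. Since $p=o(n)$, the $V_a$ are nonsingular for almost every data set when $n$ is large. Then $T_{\rm CF}$ is quadratic in the shift of group 1, with positive leading coefficient. So the test is scale-free.

Let $\mathcal I_a$ index part $a$. We have $g_a/3=\delta/3+u_{\mathcal I_a}$ and
$$
\frac{V_a}3=\sum_{i\in\mathcal I_a}x_ix_i^\top-\sum_j\frac1{n_j/3-1}\sum_{i\ne l\in\mathcal I_a\cap\mathcal G_j}x_ix_l^\top .
$$
The last term has trace norm $O_p(p/n)$. Hence $\|V_a-I\|=o_p(1)$ by Lemma 2. Since $\operatorname{Var}\sum_i h_i\le L_2$, also $\sum_a\operatorname{tr}V_a/3=d+o_p(\sqrt p)$.

For a fixed symmetric $D$, the terms $x_i^\top Dx_i$ cancel in $\operatorname{tr}(DM_a)$. What remains is $\delta^\top D\delta/3$, a linear form with variance at most $C\|D\|^2\nu$, and an off-diagonal form with bounded coefficients. For such forms, independence gives
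$$
\mathbb E\Big(\sum_{i\ne l}c_{il}\,x_i^\top Dx_l\Big)^2\le2d\,\|D\|^2\max_{i,l} c_{il}^2. \tag{8}
$$
As $V_a$ is independent of $M_a$, we may condition on it and take $D=V_a^{-1}-I$. This yields
$$
T_{\rm CF}=\sum_a\operatorname{tr}M_a+o_p(\sqrt p+\nu)=|u+\delta|^2-d+o_p(\sqrt p+\nu).
$$
Finally $\delta^\top u=O_p(\sqrt\nu)$, and Lemma 2 applies. ∎

### 4.3 Necessity

*Proof of Theorem 3(b).* We use the rare-value device of Bahadur & Savage (1956). Choose a subsequence, with stages $a=1,2,\dots$, along which $p$ strictly increases and $\rho_n\ge4^a$.

Each population has the form $\sum_l\sqrt{\lambda_l}\,\xi_lb_l$ with independent $\xi_l$. These are standard normal, except at the index $p$ of each stage. At stage $a$ let $\pi=2^{-a}/n$. Take a Bernoulli$(\pi)$ variable $\omega$, a standard normal $\chi$ and a random sign $\sigma$, all independent. With $\eta_a\in(0,1)$ to be chosen, put
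$$
\xi_p=\eta_a\chi+\sqrt{1-\eta_a^2}\times
\begin{cases}(\pi-\omega)/\sqrt{\pi(1-\pi)}&\text{in population 1},\\ \sigma\omega/\sqrt\pi&\text{in the others}.\end{cases}
$$
Every population has mean zero and covariance $K$. The Gaussian parts sum to a curve whose norm has all moments. The non-Gaussian part of stage $a$ has $L^q$ norm at most
$$
C\sqrt{\lambda_p}\,\pi^{1/q-1/2}=C(2^a/\rho_n)^{(q-2)/(2q)}.
$$
This is summable in $a$, so (1) holds for any choice of the $\eta_a$.

At stage $a$, all $n$ copies of $\omega$ vanish with probability at least $1-2^{-a}$. Condition on this event and divide the $p$th scores by $\eta_a\sqrt{\lambda_p}$. The result is a data set with an absolutely continuous law that depends only on $\eta_1,\dots,\eta_{a-1}$, plus the shift
$$\eta_a^{-1}\{(1-\eta_a^2)\pi/(1-\pi)\}^{1/2}$$
in the $p$th score of group 1. By properties 1 and 2 and dominated convergence, a small enough $\eta_a$ makes the conditional rejection probability at least $1-2^{-a}$. Choose the $\eta_a$ recursively in this way. ∎

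**A common construction.** In the remaining proofs (S) holds and (N) fails, so $q>6$. Put $r=q/2$. At stage $a$ of a subsequence define
$$
s=2^{-a}\rho_n,\qquad t=sp^{-1/(r-1)},
$$
$$
\pi=\frac p{nt}=2^a(p\lambda_p)^{\frac r{r-1}},\qquad \pi'=\frac1{ns}=2^a\lambda_p^{\frac r{r-1}}.
$$
Then
$$
s\to0,\qquad t/s\to0,\qquad \pi'/\pi\to0,\qquad pt^{r-1}=s^{r-1},\qquad pt=p^{(1+\theta)/2}s. \tag{9}
$$

Each population is again $\sum_l\sqrt{\lambda_l}\,\xi_lb_l$. The $\xi_l$ are independent random signs, except in population 1 on the blocks $J_a=\{l:p/2<l\le p\}$. On each block we will specify bounded, centred, orthonormal variables, independent of everything outside the block.

Choose the stages recursively, so far apart that:

- the blocks are disjoint and $\pi\le2^{-a}$, which is possible because $p\lambda_p\to0$;
- the $\xi_l^2$ in all earlier blocks sum to at most $\sqrt p$;
- $p^{\theta/2}s\ge a$, so that $pt/\sqrt p\to\infty$.

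All $\Sigma_j$ are equal. The matrix $(R_1,\dots,R_k)$ therefore has orthonormal rows and kernel $\{(\sqrt{n_j}\,v)_j:v\in\mathbb R^p\}$, which gives $R_1^\top R_1=(1-n_1/n)I$. Hence, for an isometry $U$ and scalars $\varsigma_n\asymp n^{-1/2}$,
$$
x_i=\varsigma_nUz_i\quad(i\in\mathcal G_1),\qquad z_i\overset d=\xi:=(\xi_1,\dots,\xi_p)^\top. \tag{10}
$$
The other groups are symmetric and contribute nothing to $\kappa$ or $\tau$.

*Proof of Theorem 1(b).* If (S) fails, apply Theorem 3(b). Otherwise let $\xi_l$, $l\in J_a$, be independent standardised Bernoulli$(\pi/p)$ variables, and let $N$ count the successes. Then $\mathbb EN^b\le C\pi$ for each fixed $b\ge1$, and $\sum_{J_a}\xi_l^2\le C(Np/\pi+\pi)$. By the doubling property,
$$
\mathbb E\Big(\sum_{l\in J_a}\lambda_l\xi_l^2\Big)^r\le C(p\lambda_p)^r\pi^{1-r}=C2^{-a(r-1)}.
$$
Minkowski's inequality now gives (1).

In group 1, $|z_i|^2/n_1\le Ct(\pi+N)$. In the other groups, $|z_i|^2/n_j\le Ct\pi$. So $L_b\le Cpt^{b-1}$, whence $L_r\le Cs^{r-1}$ and $\varepsilon_n\le Cpt^{3/2}$. By (10),
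$$
|\tau|^2\ge\frac cn\sum_{l\in J_a}(\mathbb E\xi_l^3)^2\ge\frac{cp^2}{n\pi}=cpt.
$$
Apply Lemmas 1–3, and discard the other nonnegative terms in Lemma 3. We obtain
$$T-d\ge cpt-O_p(pt^{3/2}+\sqrt p).$$
Since $t\to0$ and $pt/\sqrt p\to\infty$, the test rejects with probability tending to one. ∎

*Proof of Theorem 2(b) and (c).* Take independent variables $\omega\sim$ Bernoulli$(\pi)$, $\omega'\sim$ Bernoulli$(\pi')$ and random signs $\sigma_l$. On $J_a$ put
$$
\xi_l=\frac{\sigma_l\,\omega}{\sqrt\pi}\quad(l<p),\qquad 
\xi_p=\frac1{\sqrt2}\left\{\frac{\omega-\pi}{\sqrt{\pi(1-\pi)}}+\frac{\sigma_p\,\omega'}{\sqrt{\pi'}}\right\}.
$$
The variable $\omega$ creates a long skewness vector in direction $p$. The rarer variable $\omega'$ makes the sample variance in that direction noisy.

*Step 1: moments.* We have $\sum_{J_a}\xi_l^2\le C(p\omega/\pi+\omega'/\pi'+\pi)$. Therefore
$$
\mathbb E\Big(\sum_{l\in J_a}\lambda_l\xi_l^2\Big)^r\le C\{(p\lambda_p)^r\pi^{1-r}+\lambda_p^r\pi'^{\,1-r}\}\le C2^{-a(r-1)},
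$$
and (1) holds. In group 1, $|z_i|^2/n_1\le C(t\pi+t\omega+s\omega')\le Cs$. By (9), for $1\le b\le r$,
$$L_b\le C(pt^{b-1}+s^{b-1})\le Cpt^{b-1}.$$
So (3) holds without truncation, and $\varepsilon_n\le Cpt^{3/2}$.

*Step 2: the skewness vector.* The $p$th coordinate of $\mathbb E|\xi|^2\xi$ equals
$$(|J_a|-1)\sqrt{(1-\pi)/(2\pi)}+\mathbb E\xi_p^3\asymp p/\sqrt\pi.$$
The coordinates in earlier blocks have total norm at most $p^{3/4}$, and the remaining coordinates vanish by symmetry. Let $e$ be the image under $U$ of the $p$th unit vector. Then (10) gives
$$
|\kappa|^2\asymp pt,\qquad \kappa/|\kappa|=e+o(1).
$$
Since $L_3=o(pt)$, Lemma 4 gives $|\hat\kappa|/|\kappa|=1+o_p(1)$ and $\hat e:=\hat\kappa/|\hat\kappa|=e+o_p(1)$.

*Step 3: part (c).* The matrix $A$ is onto, so along the subsequence we can choose means with $\delta=\kappa$. Then $\nu/\sqrt p\to\infty$. Off the subsequence take any means with $\nu=p^{3/4}$. Along it, Lemmas 3 and 4 give
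$$T^*-T=\kappa^\top V^{-1}\kappa+o_p(pt).$$
Hence $\hat P\to1$ in probability.

*Step 4: part (b).* Now $\delta=0$. As (B) fails, the stages can be chosen with $p^{\theta/3}s\ge a$. By (9), both $\sqrt p$ and $pt^{3/2}$ are then $o(pt\sqrt s)$. Subtracting (6) from (5),
$$
T^*-T=|\hat\kappa|^2\big\{\hat e^\top(V^{*-1}-I)\hat e+o_p(\sqrt s)\big\}.
$$
We have $\|V^*-I\|^2=O_p(s)$, and the bootstrap version of $G$ has trace $O_p(p/n)=O_p(s)$. Expanding the inverse gives
$$
T^*-T=-|\hat\kappa|^2\{W^*+o_p(\sqrt s)\},\qquad W^*=\sum_i(\hat e^\top x_i^*)^2-1. \tag{11}
$$
Given the data, $W^*$ is a centred sum of independent variables, because $\sum_i\hat x_i\hat x_i^\top=I$. Its conditional variance is at least $\sum_i(\hat e^\top\hat x_i)^4-C/n$.

Write $\bar x_j=u_{\mathcal G_j}/n_j$, so that $\hat x_i=V^{-1/2}(x_i-\bar x_j)$ and $|\bar x_j|=O_p(\sqrt p/n)$. Since $\max_i|x_i|\le C\sqrt s$, it follows that
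$$\max_i|\hat e^\top\hat x_i-e^\top x_i|=o_p(\sqrt s).$$
The number of observations with $\omega'=1$ is $(c_1+o_p(1))/s$. Each has $|e^\top x_i|\ge c\sqrt s$, since $\pi'/\pi\to0$. Also $1/n=s\pi'=o(s)$.

With probability tending to one, therefore, $\operatorname{Var}^*W^*\ge cs$, while every summand of $W^*$ is at most $Cs=o(\sqrt s)$. By Lindeberg's theorem, $W^*/(\operatorname{Var}^*W^*)^{1/2}$ is conditionally asymptotically standard normal. Now (11) gives $\hat P\to1/2$ in probability. ∎

## 5 Discussion

Under a moment condition on the norms of the curves, the bootstrap enlarges the worst-case range of correct size only when $q>6$. It then closes one third of the gap between (N) and (S), measured in powers of $p$. It does not enlarge the range in which the usual power formula is guaranteed.

The example for Theorem 2(b) and (c) has uncorrelated but dependent scores, and we do not claim that (B) is sharp within the independent component model. Necessity is proved for diagonal covariance operators, so other operators, or particular laws such as the Gaussian, may permit more scores. Theorem 3(b) does not cover $L^2$-norm or ridge-regularised tests, which are not scale-free.

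## 6 Supplementary Materials: Proofs of Main Lemmas

### Proof of Lemma 1

For $0\le b\le a$ and $i\in\mathcal G_j$,
$$
n_j^{1-b}\,\mathbb E|z_i|^{2b}1\{|z_i|^2>n_j\}\le L_a.
$$
The case $b=0$ bounds the probability that the data change. The case $b=1/2$ shows that the mean of $z_i$ moves by at most $L_a/\sqrt{n_j}$. The case $b=1$ shows that its covariance moves by $O(L_a)$ in operator norm. These bounds give the claims about $z_i^\circ$ and $L_b^\circ$. They also give the claim about $\nu^\circ$, because $\sqrt\nu$ is the distance to a subspace in the norm defined by the matrices $n_j\Sigma_j^{-1}$.

We may take $x_i^\circ=M(x_i1\{|z_i|^2\le n_j\}-m_j)$, where $\|M-I\|=o(1)$ and $|m_j|\le L_a/n_j$. By the case $b=3/2$, the indicator changes $\tau$ by $O(L_a)$. The centring changes it by $O(L_ap/n)$, and $M$ changes its norm by a factor $1+o(1)$. ∎

### Proof of Lemma 2

Since $\sum_iC_i=I$, the Cauchy–Schwarz inequality, applied to each coordinate of random vectors $v_i$, gives
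$$
\Big|\sum_i\mathbb E\,v_i\otimes x_i\Big|^2\le\sum_i\mathbb E|v_i|^2. \tag{12}
$$
The choices $v_i=h_i$ and $v_i=x_i\otimes x_i$ bound $\kappa$ and $\tau$.

For $\Delta$ we adapt the argument of Rudelson (1999). The noncommutative Khintchine inequality (Lust-Piquard 1986) states that, for symmetric matrices $M_i$, independent random signs $\sigma_i$ and $b\ge2$,
$$\mathbb E\Big\|\sum_i\sigma_iM_i\Big\|_b^b\le C_b\operatorname{tr}\Big(\sum_iM_i^2\Big)^{b/2}.$$
Let $\Omega=\sum_ix_ix_i^\top=I+\Delta$ and $\tilde\Gamma=\sum_ih_ix_ix_i^\top$. For a unit vector $e$ and $a\ge3$, Hölder's inequality gives
$$(e^\top\tilde\Gamma e)^{a-1}\le\|\Omega\|^{a-2}\sum_ih_i^{a-1}(e^\top x_i)^2.$$
Summing over an eigenbasis of $\tilde\Gamma$,
$$
\operatorname{tr}\tilde\Gamma^{a-1}\le\|\Omega\|^{a-2}\sum_ih_i^a. \tag{13}
$$
Now $\|\Omega\|\le2+\|\Omega-x_ix_i^\top\|$. The last norm is independent of $h_i$ and is at most $\|\Omega\|$. Symmetrisation, Khintchine's inequality and (13) therefore give
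$$
\mathbb E\|\Delta\|_{2a-2}^{2a-2}\le CL_a\,\mathbb E(3+\|\Delta\|)^{a-2}.
$$
For $a=r$ the right side is at most $CL_r(1+\mathbb E\|\Delta\|^{2r-2})$. Since $L_r\to0$, we get $\mathbb E\|\Delta\|^{2r-2}\le Cs^{r-1}$. Next take $a=3$, and pass to subsets by Jensen's inequality. This gives
$$
\mathbb E\|\Delta_{\mathcal I}\|^4\le Cs^2,\qquad \mathbb E\|\Delta_{\mathcal I}\|_4^4\le CL_3. \tag{14}
$$
As $\|G\|=O_p(s)$, the bound on $V-I$ follows. The same argument, applied to the vectors $z_i/\sqrt{n_j}$ of a single group, handles $\hat\Sigma_j$.

For the limit law, write
$$|u|^2=\sum_ih_i+2\sum_lx_l^\top u_{<l},\qquad u_{<l}=\sum_{i<l}x_i.$$
The first sum is $d+O_p(\sqrt{L_2})=d+o_p(\sqrt p)$. The second is a martingale with total conditional variance $4\sum_lu_{<l}^\top C_lu_{<l}$, whose mean is $2d+O(p/n)$. By (8) and $L_2\le Cp$,
$$\operatorname{Var}(u_{\mathcal I}^\top Du_{\mathcal I})\le Cp\|D\|^2.$$
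The total conditional variance thus has standard deviation at most $C\sqrt p\sum_l\|C_l\|=O(\sqrt p)$. Finally, $h_i\le2$ gives, for every fixed vector $e$,
$$
\mathbb E(e^\top u_{\mathcal I})^4\le5|e|^4. \tag{15}
$$
So the fourth moments of the increments sum to $O(L_2)=o(d^2)$. The variance and Lindeberg conditions of the martingale central limit theorem (Hall & Heyde 1980, Corollary 3.1) are satisfied. ∎

### Proof of Lemma 3

Put $w=\sum_{i\ne l}Y_ix_l$ and $\Gamma=\mathbb E\tilde\Gamma=\sum_i(\mathbb EY_i^2+C_i^2)$. Then $\operatorname{tr}\Gamma\le L_2$. The argument for (13), with expectations inside the sums, gives $\operatorname{tr}\Gamma^2\le L_3$.

Averaging over a uniformly random subset $\mathcal I$ gives the standard decoupling identity (Vershynin 2018, Section 6.1)
$$
w=4\,\mathbb E_{\mathcal I}\,\Delta_{\mathcal I}u_{\mathcal I^c}. \tag{16}
$$
By (14), (15) and the inequalities of Jensen and Minkowski,
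$$
\mathbb E(e^\top w)^4\le Cs^2|e|^4,\qquad \mathbb E|w|^4\le Cp^2s^2,\qquad \mathbb E|u|^4\le Cp^2. \tag{17}
$$
The same bounds hold when one observation is omitted.

*Step 1: $\mathbb E|w|^2\le2L_2$ and $\mathbb E|\Delta w|^2\le CL_3$.* Let $D$ be a fixed symmetric matrix. With all indices in $\mathcal I$,
$$
\Delta_{\mathcal I}Du_{\mathcal I}=\sum_{i\ne l}Y_iDx_l+\sum_i(x_i^\top Dx_i)x_i-\sum_iC_iDx_i .
$$

- The first sum has second moment at most $2\sum_{i\ne l}\mathbb E|Y_iDx_l|^2\le2\operatorname{tr}(D^2\Gamma)$. With $D=I$ this is the claim about $w$.
- By (12), the second has squared mean at most $\sum_i\mathbb E(x_i^\top Dx_i)^2\le\operatorname{tr}(D^2\Gamma)$. Its variance is at most $2\operatorname{tr}(D^2\Gamma)$, since $h_i\le2$.
- The third is centred, with second moment at most $\sum_i\operatorname{tr}(DC_i^2D)\le\operatorname{tr}(D^2\Gamma)$.

Thus $\mathbb E|\Delta_{\mathcal I}Du_{\mathcal I}|^2\le C\operatorname{tr}(D^2\Gamma)$. By (16),
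$$\Delta w=4\,\mathbb E_{\mathcal I}\big(\Delta_{\mathcal I}^2u_{\mathcal I^c}+\Delta_{\mathcal I^c}\Delta_{\mathcal I}u_{\mathcal I^c}\big).$$
Condition on the observations in $\mathcal I$, and apply the preceding bound on $\mathcal I^c$ with $D=\Delta_{\mathcal I}$. This gives
$$\mathbb E|\Delta w|^2\le C\max_{\mathcal I}\mathbb E\|\Delta_{\mathcal I}\|_4^4+C\operatorname{tr}\Gamma^2\le CL_3.$$

*Step 2: $|w|^2-u^\top\Delta u=|\tau|^2+O_p(L_3+\sqrt{ps})$.* By independence, $\mathbb E\,u^\top\Delta u=\sum_i\operatorname{tr}\mathbb EY_i^2$ and
$$
\mathbb E|w|^2=\sum_i\operatorname{tr}\{(I-C_i)\mathbb EY_i^2\}+\sum_{i\ne l}\langle\mathbb Ex_i^{\otimes3},\mathbb Ex_l^{\otimes3}\rangle .
$$
The difference of the means is $|\tau|^2+O(L_2/n+L_3)$. It remains to show that both variances are $O(ps)$.

We use the Efron–Stein inequality $\operatorname{Var}f\le\sum_i\mathbb E(f-f_i)^2$, valid whenever $f_i$ does not depend on $x_i$ (Boucheron, Lugosi & Massart 2013, Theorem 3.1). Let a prime denote omission of observation $i$. Then
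$$
u^\top\Delta u-u'^\top\Delta'u'=2x_i^\top\Delta'u'+x_i^\top\Delta'x_i+(x_i^\top u'+h_i)^2-u^\top C_iu,
$$
$$
|w|^2-|w'|^2=2x_i^\top\Delta'w'+2(x_i^\top w')(x_i^\top u')+|\Delta'x_i+Y_iu'|^2-2w'^\top C_iu'.
$$
Square each term, take expectations and sum over $i$. Use (14), (15), (17), the Cauchy–Schwarz inequality, $\|C_i\|\le C/n$ and $h_i\le2$. In each line the first term contributes $O(ps)$, the two middle terms contribute $O(L_2+p^2/n^3)$, and the last contributes $O(p^2/n)$. By (4), all of these are $O(ps)$.

*Step 3: the expansion.* Let $F=V-I=\Delta-G$. The sum $\sum_iY_ix_i$ has mean $\kappa$ and variance at most $CL_3$. By (4), both $|Gu|$ and $|Gw|$ are $O_p(p^{3/2}/n)=O_p(\sqrt{L_3})$. Together with Step 1, this gives
$$
Fu=\kappa+w+O_p(\sqrt{L_3}),\qquad V^{-1}w=w-V^{-1}Fw=w+O_p(\sqrt{L_3}).
$$
Since $V^{-1}=I-F+FV^{-1}F$,
$$
u^\top V^{-1}u=|u|^2-u^\top\Delta u+u^\top Gu+\kappa^\top V^{-1}\kappa+2\kappa^\top w+|w|^2+O_p(\varepsilon_n).
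$$
By (17), $\kappa^\top w=O_p(\sqrt{sL_2})=O_p(\sqrt{ps})$. By (8) and $L_2\le Cp$, we have $u^\top u_{\mathcal G_j}=\sum_{i\in\mathcal G_j}\mathbb Eh_i+O_p(\sqrt p)$. Hence
$$u^\top Gu=\gamma+O_p(p^{3/2}/n)=\gamma+O_p(\sqrt{ps}).$$
Step 2 now proves the lemma for $\delta=0$. The general case follows from
$$
\delta^\top V^{-1}u=\delta^\top u-\delta^\top V^{-1}Fu=-\delta^\top V^{-1}\kappa+O_p\big(|\delta|(1+\sqrt{L_3})\big),
$$
where (15) and (17) bound $\delta^\top u$ and $\delta^\top w$. ∎

### Proof of Lemma 4

Let $D=V^{-1/2}-I$, so that $\hat x_i-x_i=Dx_i-V^{-1/2}\bar x_j$ with $\bar x_j=u_{\mathcal G_j}/n_j$. On the event $\|V-I\|\le1/2$ we have $\|D\|_4\le C(\|\Delta\|_4+\operatorname{tr}G)$. Thus $\|D\|_4^4=O_p(L_3)$ by (14) and (4). By (13),
$$
\sum_ih_i|Dx_i|^2=\operatorname{tr}(D^2\tilde\Gamma)\le\|D\|_4^2\,\|\tilde\Gamma\|_2=O_p(L_3).
$$
Also $|\bar x_j|^2=O_p(p/n^2)$ and $\sum_ih_i=O_p(p)$. Consequently
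$$
\sum_i|\hat x_i-x_i|^2(|\hat x_i|+|x_i|)^2=O_p(L_3). \tag{18}
$$

The sample versions of (12) are
$$\Big|\sum_iv_i\otimes\hat x_i\Big|^2\le\sum_i|v_i|^2,\qquad \Big|\sum_iv_i\otimes x_i\Big|^2\le\|\Omega\|\sum_i|v_i|^2.$$
By the first of these and (18),
$$
\hat\kappa=\sum_ih_i\hat x_i+O_p(\sqrt{L_3}),\qquad \hat\tau=\sum_ix_i\otimes x_i\otimes\hat x_i+O_p(\sqrt{L_3}).
$$
The second lets us replace the last $\hat x_i$ in $\hat\tau$ by $x_i$ at the same cost. Further,
$$\sum_ih_i\hat x_i=V^{-1/2}\sum_ih_ix_i+O_p(p^{3/2}/n).$$
The sums $\sum_i h_ix_i$ and $\sum_i x_i^{\otimes3}$ have variances at most $L_3$. Hence
$$\hat\kappa=V^{-1/2}\kappa+O_p(\sqrt{L_3}),\qquad \hat\tau=\tau+O_p(\sqrt{L_3}).$$

By (18) and the Cauchy–Schwarz inequality,
$$\sum_{i\in\mathcal G_j}(|\hat x_i|^2-\mathbb Eh_i)=O_p(\sqrt{nL_3}+\sqrt{L_2}).$$
Multiplying by $O(p/n)$ and using (4) gives $\hat\gamma-\gamma=O_p(\varepsilon_n)$. Since $|\kappa|^2$ and $|\tau|^2$ are at most $L_2$, the expansion of $\hat\beta$ follows.

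Finally, regard the recentred empirical distributions as populations. Their normalised contrast matrix is $V^{-1/2}A$, their $\delta$ is zero, and their $\kappa,\tau,\gamma$ are $\hat\kappa,\hat\tau,\hat\gamma$. Their whitened scores $\hat z_i$ satisfy $|\hat z_i|^2\le n_j$, because $\sum_{i\in\mathcal G_j}\hat z_i\hat z_i^\top=n_jI$.

By Lemma 2, $|\hat z_i|^2\le2|z_i-\bar z_j|^2$ for all $i$ with probability tending to one, where $\bar z_j$ is the group mean. The empirical Lyapunov ratios are therefore $O_p(L_a)$ for $a=2,3,r$. So, on events of probability arbitrarily close to one, the empirical populations satisfy (3) with a larger constant.

Lemmas 2 and 3 hold for every sequence of populations satisfying (3), and hence uniformly over such populations. Applying them conditionally on the data gives (5) and the last two assertions. ∎
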